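# Reducing Two-way Partial AUC to Pairwise Classification at the Optimal Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Two-way Partial AUC (TPAUC) measures the ROC curve inside the window $\mathsf{TPR}\ge 1-\alpha$, $\mathsf{FPR}\le\beta$. It is trained through a pairwise loss that is reweighted toward hard positives and hard negatives. For the full AUC, any classifier of pairs, transitive or not, can be turned into a ranking with no increase in expected loss. We determine what this conversion costs for every window. For $\beta\le\alpha$, the smallest achievable factor has order
$$\log\frac2\alpha+\frac{\log(4/\beta)}{\log\log(4/\beta)},$$
whereas the two standard reductions lose a factor $\Omega(1/\beta)$. Thus the full, one-way and two-way AUC have three different prices. A single ranking, computed from $O(n\log^2n)$ comparisons, loses only $O(\log\frac{2}{\alpha\beta})$ for all windows and all labelings at once. If the number of positives is known, the price drops to an absolute constant.

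## 1 Introduction

The Area Under the ROC Curve (AUC) is the fraction of positive–negative pairs that a ranking orders correctly. Applications often use only part of the curve. The One-way Partial AUC (OPAUC) keeps the part with a low False Positive Rate (FPR). The Two-way Partial AUC [2] also requires a high True Positive Rate (TPR).

Yang et al. [1] initiated the direct optimization of TPAUC. Their starting point is that the TPAUC loss is a pairwise loss with product weights, where the weights select the hard examples of each class. This identity assumes that the decisions on pairs come from a score. A general model of pairs, such as a network that reads both items or a language model asked to compare them [10], can contain cycles.

For the full AUC, cycles are harmless. QuickSort turns any pair classifier into a ranking with the same expected loss [9], so AUC optimization reduces to binary classification.

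***Does a small hard-example pairwise loss guarantee a ranking with a small TPAUC loss, and at what price?***

The major challenge is that TPAUC depends on where the errors fall. A pair classifier may spread its errors thinly over the list, and sorting may gather them in the window. The known guarantees yield only the factor $1/(\alpha\beta)$. Our contributions are as follows.

First, we give a generic framework that re-sorts the list in shrinking blocks. Its simplest instantiation uses nearly linearly many comparisons and loses a logarithmic factor for all windows simultaneously (Thm. 1).

We then determine the optimal factor for every window, up to absolute constants (Thm. 2). The upper bound is attained in deterministic polynomial time, and the lower bound applies to all randomized reductions.

Finally, we identify the source of the logarithm. It persists when both class sizes are known within a factor of two, and it disappears when they are known exactly (Thm. 3).

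| Metric | QuickSort, sorting by wins | Optimal price | Optimal price, class sizes known |
|---|---|---|---|
| AUC | at most $1$ [9], at most $2$ [8] | $1$ | $1$ |
| OPAUC ($\alpha=1$) | $\Omega(1/\beta)$ | $\Theta\big(\log\frac1\beta/\log\log\frac1\beta\big)$ | $\Theta(1)$ |
| TPAUC ($\alpha=\beta$) | $\Omega(1/\beta)$ | $\Theta\big(\log\frac1\beta\big)$ | $\Theta(1)$ |

## 2 Prior Art

### 2.1 Partial AUC Optimization

Existing methods use structural SVMs [3], soft instance weights [1], distributionally robust objectives [4], or instance-wise minimax formulations [5, 6]. They all train a scoring function. We study what the same reweighted objective guarantees without transitivity.

### 2.2 Reductions from Ranking to Classification

Ordering a list with a learned preference function goes back to Cohen, Schapire and Singer [7]. For the AUC, Balcan et al. [8] showed that sorting by the number of wins loses a factor of at most two. Ailon and Mohri [9] obtained the factor one in expectation. Their analysis also allows pair weights fixed by the ground truth. In partial AUC the weights depend on the output ranking, so that analysis does not apply.

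### 2.3 Noisy Sorting and Tournaments

Sorting under independent random comparison errors is studied in [13, 14]. Recounting wins in shrinking windows is the idea of Window Sort [14]; we analyze such a scheme under arbitrary errors. Our lotteries are capped versions of maximal lotteries [15], and our counting arguments use Landau's identity for tournament scores [16]. The recursive tournament in our first lower bound is a standard example of large chromatic number [17].

## 3 Preliminaries

Logarithms have base two. The notation $\lesssim$ hides absolute constants.

### 3.1 Pair Classifiers and Rankings

A *list* is a set $X$ of $n$ items. A *labeling* splits it into nonempty sets $P$ and $N$ of sizes $n_+$ and $n_-$. The letters $p$ and $q$ denote positives and negatives.

A *pair classifier* is a map $T:X^2\to[0,1]$ with $T(x,z)+T(z,x)=1$. We write $x\to z$ when $T(x,z)=1$. Its *error matrix* is $E_T(p,q)=T(q,p)$. A ranking $\sigma$ has error matrix $E_\sigma(p,q)=\mathbb 1[q\text{ precedes }p]$, and we call such a pair *inverted*.

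For any nonnegative weights $\mu$ and any $A\subseteq X$,
$$\sum_{x,z\in A}\mu_x\mu_zT(x,z)=\mu(A)^2/2.\tag{1}$$

### 3.2 TPAUC as a Pairwise Loss

For $\alpha,\beta\in(0,1]$, put $a=\alpha n_+$ and $b=\beta n_-$, and define
$$L_{a,b}(E)=\max\Big\{\sum_{p,q}v_pv_q|E(p,q)|\ :\ v\in[0,1]^X,\ \sum_pv_p\le a,\ \sum_qv_q\le b\Big\}.$$
For a ranking, the maximum selects the lowest positives and the highest negatives, as in [1, Prop. 1]. Hence the normalized TPAUC of $\sigma$ is $1-L_{a,b}(E_\sigma)/(ab)$.

Rescaling the weights gives $L_{\lambda a,\lambda'b}\le\lambda\lambda'L_{a,b}$ for $\lambda,\lambda'\ge1$.

**Definition 1 (Price).** A *reduction* sees $X$ and $T$, but no labels, and outputs a possibly random ranking $\sigma$. It has *price* $\rho$ at $(\alpha,\beta)$ if
$$\mathbb E\,L_{a,b}(E_\sigma)\le\rho\,L_{a,b}(E_T)$$
for every list, classifier and labeling. We write $\rho^*(\alpha,\beta)$ for the infimum over all reductions.

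### 3.3 Symmetric Losses

A *symmetric loss* is a seminorm $\Phi$ on $\mathbb R^{P\times N}$ that is monotone on nonnegative matrices and invariant under row and column permutations. Examples include $L_{a,b}$, the $p$-norm push [11], and ordered weighted averages of the errors in each row [12].

Let $\varphi(u,v)$ be the loss of an all-ones rectangle with $\min(u,n_+)$ rows and $\min(v,n_-)$ columns. It is nondecreasing and subadditive in each argument. For $L_{a,b}$ it equals $\min(u,a)\min(v,b)$, a formula we also use for real arguments.

Suppose every row in $U\subseteq P$ has total error at least $e$ on a common set of at most $m$ columns. Restricting to that rectangle and averaging over its permutations gives, by subadditivity,
$$\Phi(E)\ge\frac{e}{2m}\,\varphi(|U|,m).\tag{2}$$
The same holds with rows and columns exchanged.

For integers $a,b$, this averaging also shows that $L_{a,b}$ is the smallest symmetric loss on error matrices that agrees with the TPAUC loss on rankings. It is therefore the most demanding benchmark of this kind.

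## 4 The Proposed Framework

### 4.1 Failure of the Standard Reductions

**Proposition 1.** Let $\beta=1/(4k)$ for a positive integer $k$, and let $\alpha\ge\beta$. Sorting by wins has price at least $1/(4\beta)$. QuickSort, which places $x$ above a uniformly random pivot $z$ with probability $T(x,z)$, has price at least $1/(16\beta)$.

The proof is in Appendix A.

### 4.2 A Generic Refinement Framework

Our aim is to confine the mixing of the classes to a shrinking interval. An item may escape this interval only if the classifier makes many errors on it.

**Definition 2 (Separator).** For a set $B$ of items, a *$B$-separator* of a ranking is an interval of positions $(l,l']$, with integers $l\le l'$, such that every negative outside $B$ has position greater than $l$ and every positive outside $B$ has position at most $l'$. Its length is $l'-l$.

The *error of an item inside* $W\subseteq X$ is its row or column sum in the restriction of $E_T$ to $W$.

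**Definition 3 (Reliability).** Let $c\in(0,1]$. An order of $W$ is *$(r,c)$-reliable* if, for every labeling, there is a set $H\subseteq W$ of *suspects* such that:

- **(A)** every suspect has error at least $cr$ inside $W$;
- **(B)** if $|H|\le cr$, the order has an $H$-separator of length at most $r$.

Suspects appear only in the analysis. Reliability is preserved when $c$ decreases.

**Algorithm 1.** Fix a power of two $K\ge2$. Let $J$ be the least integer with $2K^J\ge4n$. Put $M_j=2K^{J-j}$ and $r_j=M_{j+1}/64$. Start from any ranking. At each *level* $j=0,\dots,J-1$, make two *passes*:

1. Cut the list at the multiples of $M_j$, and give each block an $(r_j,c)$-reliable order.
2. Do the same with cuts at the odd multiples of $M_j/2$.

### 4.3 Three Instantiations of the Block Sorter

The following lemmas are proved in Appendix C. In Lemmas 2 and 3, $\varphi$ refers to $L_{a,b}$ and $r$ is a power of two.

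**Borda sorter.** Let $d(x)=\sum_{z\in W}T(x,z)$. Sort $W$ by decreasing estimates of $d(x)$, each accurate within $r/20$.

**Lemma 1.** The Borda sorter is $(r,1/20)$-reliable.

**Cascade sorter.** Suppose $|W|\le64Kr$ and $r\ge1/32$. Run the two passes on $W$ with block lengths $m=256Kr,128Kr,\dots,\max(16r,4)$. At length $m$, use exact Borda sorters with parameter $m/128$.

**Lemma 2.** The cascade sorter is $(r,1/160)$-reliable, with suspects satisfying
$$\varphi(|H\cap P|,r)+\varphi(r,|H\cap N|)\lesssim\log K\cdot L_{a,b}(E_T).$$

The last sorter removes the factor $\log K$ for one class. For an integer $1\le s\le|W|$, consider the constant-sum game with payoff $T$ whose strategies are the distributions on $W$ with all masses at most $1/s$. An *$s$-lottery* is an optimal strategy $\mu$, computable by linear programming. The *payoff* of an item is $g(x)=\sum_z\mu_zT(x,z)$.

**Lottery sorter.** Let $r\ge64$ and $s=r/32$. While at least $s$ items remain, compute an $s$-lottery on them and output the $s/2$ items of highest payoff. Then output the rest.

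**Lemma 3.** The lottery sorter is $(r,1/32000)$-reliable, with suspects satisfying
$$\varphi(|H\cap P|,s)\le8L_{a,b}(E_T).$$

## 5 Theoretical Analysis

The proofs for this section are in Appendices D–G.

### 5.1 One Ranking for All Windows

**Theorem 1.** Run Algorithm 1 with $K=2$ and Borda sorters. Simultaneously for every labeling, window and symmetric loss $\Phi$, its output satisfies
$$L_{a,b}(E_\sigma)\lesssim\log\frac{2}{\alpha\beta}\cdot L_{a,b}(E_T),\qquad \Phi(E_\sigma)\lesssim\log n\cdot\Phi(E_T).$$
The deterministic version evaluates $T$ on $O(n^2)$ pairs. A sampled version uses $O(n\log n\log(n/\delta))$ evaluations and satisfies all these inequalities with probability at least $1-\delta$.

This gives a guarantee for hard-example training of arbitrary models of pairs.

**Corollary 1.** Let $h(x,z)=-h(z,x)$, and let $\ell\ge0$ satisfy $\ell(t)\ge1$ for $t\le0$. Apply Theorem 1 to $T=(1+\operatorname{sign}h)/2$. Then
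$$1-\mathsf{TPAUC}(\sigma)\lesssim\log\frac2{\alpha\beta}\cdot\max_v\frac1{ab}\sum_{p,q}v_pv_q\,\ell(h(p,q)),$$
with $v$ constrained as in Section 3.2.

Indeed, $E_T(p,q)\le\ell(h(p,q))$. When $h(x,z)=f(x)-f(z)$, $\ell$ is nonincreasing and $a,b$ are integers, the maximum is the normalized objective $(OP_0)$ of [1].

### 5.2 The Optimal Price for Every Window

**Theorem 2 (Main result).** For all $0<\beta\le\alpha\le1$,
$$\rho^*(\alpha,\beta)=\Theta\left(\log\frac2\alpha+\frac{\log(4/\beta)}{\log\log(4/\beta)}\right).$$
A deterministic polynomial-time reduction attains the upper bound. The lower bound holds even for randomized reductions that know $n_+$ and $n_-$ within a factor of two.

The case $\alpha\le\beta$ follows by reversing $T$ and exchanging the classes.

**Remark 1.** OPAUC and TPAUC can disagree about which of two models is better [1, 2]. Theorem 2 separates them in a different way: $\rho^*(\beta,\beta)/\rho^*(1,\beta)$ is unbounded as $\beta\to0$.

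### 5.3 A Constant Price When the Class Ratio Is Known

**Theorem 3.** There is a deterministic polynomial-time algorithm that takes $T$ and an integer $t\in[0,n]$ and outputs a ranking $\sigma$ with the following property. For every labeling and window, with $\Delta=|t-n_+|$,
$$L_{a,b}(E_\sigma)\lesssim L_{a,b}(E_T)+\min(\Delta,a)\min(\Delta,b).$$

**Remark 2.** With independent labels and a known prior, $\Delta$ is typically $O(\sqrt n)$. For a fixed prior and window, the last term then contributes $O(1/n)$ to the normalized loss.

## 6 Conclusion

A small hard-example pairwise loss suffices for a small TPAUC loss, even without transitivity. We have determined the order of the necessary factor for every window and shown that it comes from uncertainty about the class sizes. The bounds compare losses, not regrets against a Bayes rule. We have not optimized their constants or evaluated the algorithms empirically.

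## Appendix A: Proof of Proposition 1

Throughout the appendices, $L$ abbreviates $L_{a,b}(E_T)$. In both examples below, $T$ orders each class transitively.

**Sorting by wins.** Let $n_+=n_-=4k^2$, so $a\ge b=k$. Split the negatives into $k$ groups of size $4k$. The $i$-th lowest positive loses to the $i$-th group, and all other positive–negative pairs are correct. Each column has one error, so $L\le k$.

The lowest $k$ positives have at most $n_--3k$ wins each. The highest $k$ negatives have at least $n_--k$. Hence $L_{a,b}(E_\sigma)\ge k^2$.

**QuickSort.** Let $n_+=n_-=4k$ and $T(q,p)=\beta$ for all $p,q$. Then $b=1$ and $L=\beta a$. With probability $1/4$, the first pivot is among the highest $2k$ positives. Given this, some negative is placed above it with probability $1-(1-\beta)^{4k}\ge1/2$. That negative precedes at least $2k$ positives. The expected loss is at least $\min(a,2k)/8\ge a/16$. ∎

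## Appendix B: Analysis of Algorithm 1

Fix a labeling. Suppose that before a pass of level $j$ there is a $B$-separator $(l,l']$ of length at most $M_j/2$. If some block $(o,o']$ satisfies $o\le l\le l'\le o'$, we *examine* one such block. Otherwise we examine the two blocks that meet at the unique cut $o$ with $l<o<l'$. Let $H$ be the union of the suspect sets of the examined blocks.

**Lemma 4.** If $|H|\le cr_j$, there is a $(B\cup H)$-separator after the pass. With one examined block, its length is at most $r_j$. With two, its endpoints enclose $o$ and its length is at most $l'-l+|B|+|H|+2r_j$.

*Proof.* Apart from members of $B$, all items before the examined blocks are positive and all items after them are negative. With one block, its own separator therefore works.

With two blocks $W_1,W_2$, let their separators be $(l_1,l_1']$ and $(l_2,l_2']$. Then $(l_1,l_2']$ separates the whole list. The block $W_1$ has at most $o-l+|B\cap W_1|$ negatives, and each of its items after position $l_1'$ is a negative or a suspect. Thus
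$$o-l_1\le r_j+(o-l)+|B\cap W_1|+|H\cap W_1|.$$
Add the symmetric bound for $l_2'-o$. ∎

**Tracking.** Start with $B=\emptyset$ and the separator $(0,n]$. In each pass, add $H$ to $B$ and update the separator by Lemma 4. The tracking, but not the algorithm, stops in either of two cases:

- **Type I:** a pass of level $j$ has $|H|>cr_j$.
- **Type II:** level $j$ ends with $|B|>r_j$.

We claim that, until it stops, level $j$ starts with $|B|\le M_j/64$ and a separator of length at most $M_j/4$. This holds for $j=0$. Consider a level with no Type I stop.

If the first pass examines two blocks, the new separator encloses their cut and has length at most $M_j/4+M_j/64+3r_j\le M_j/2$. It lies in one block of the second pass, so the final length is at most $r_j$.

If the first pass examines one block, the length becomes at most $r_j$, and Lemma 4 applies again. In both cases, at the end of the level,
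$$\text{separator length}\le|B|+4r_j,\qquad |B|\le M_j.\tag{3}$$
If there is no Type II stop, the claim follows for $j+1$, because $r_j=M_{j+1}/64$.

Let $U_j^+$ and $U_j^-$ be the positives and negatives that first enter $B$ at level $j$. These sets are empty at levels after the stop. Put
$$F_j^+=\varphi(|U_j^+|,M_j),\qquad F_j^-=\varphi(M_j,|U_j^-|).$$

**Lemma 5.** Let $c$ be an absolute constant. For every symmetric loss:

**(a)** $F_j^\pm\lesssim K\Phi(E_T)$. Moreover, $F_j^+=0$ if $cr_j>n_-$, and $F_j^-=0$ if $cr_j>n_+$.

**(b)** $\Phi(E_\sigma)\lesssim K^2\Phi(E_T)+\sum_j(F_j^++F_j^-)$.

**(c)** For $\Phi=L_{a,b}$, we have $\sum_{M_j\le2b}F_j^++\sum_{M_j\le2a}F_j^-\lesssim KL$.

*Proof.* (a) The blocks examined at level $j$ contain at most $4M_j$ items. Each suspect has error at least $cr_j=cM_j/(64K)$ on them. Apply (2). An item's error cannot exceed the size of the other class, which gives the second assertion.

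(b) From the start of level $j$ onward, each item moves by less than $2\sum_{i\ge j}M_i\le4M_j$ positions. Suppose the separator is $(l,l']$ at that moment. If $p,q\notin B$ are finally inverted, then at that moment
$$q\text{ lies in }(l,\,l'+8M_j],\qquad p\text{ lies in }(l-8M_j,\,l'].\tag{4}$$

Charge each inverted pair to the first level at which one of its members enters $B$. By (4), the pairs charged to level $j$ are covered by rectangles of sizes $|U_j^+|\times9M_j$ and $9M_j\times|U_j^-|$. They cost at most $9(F_j^++F_j^-)$. It remains to bound the uncharged pairs.

*No stop.* The last level has $r_{J-1}=1/32$. By (3), both $B$ and the final separator are empty, so there are no inversions.

*Type I at level $j$.* By (4), the uncharged pairs lie in a square of side $9M_j$. The stopping pass has $u>cr_j/2$ suspects in one class, say the positives. The argument for (a) gives $\varphi(u,M_j)\lesssim K\Phi(E_T)$. Hence
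$$\varphi(M_j,M_j)\le\lceil M_j/u\rceil\,\varphi(u,M_j)\lesssim K^2\Phi(E_T).$$

*Type II at level $j$.* The separator has length at most $5|B|$, and $M_{j+1}<64|B|$. By (4) at the end of the level, the uncharged pairs lie in a square of side $517|B|$. At least half of $B$ belongs to one class, and $|B|\le M_i$ for all $i\le j$. Subadditivity gives $\varphi(|B|,|B|)\le2\sum_i(F_i^++F_i^-)$.

(c) Consider only the levels with $M_j\le2b$, and put $x_j=\min(|U_j^+|,a)$, so that $F_j^+\le x_jM_j$. Let $j^*$ be the first such level at which the partial sum of the $x_j$ reaches $a$, or the last level if it never does. If there are later levels, then
$$\sum_{j>j^*}x_jM_j\le aM_{j^*}\le\sum_{j\le j^*}x_jM_j.$$

For $j\le j^*$, spread weight $x_j$ uniformly over $U_j^+$. These sets are disjoint, and the total weight is at most $2a$. Give weight one to every negative in a block examined at these levels. There are at most $\sum4M_j\le16b$ such negatives. Therefore
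$$\sum_{j\le j^*}x_j\,cr_j\le L_{2a,16b}(E_T)\le32L.$$
Since $M_j=64Kr_j$, this bounds the first sum. The second is symmetric. ∎

## Appendix C: Proofs for the Block Sorters

### Proof of Lemma 1

Put $\theta=r/20$ and $\nu=|N\cap W|$. Let $H$ contain the items with error at least $\theta$ inside $W$. If no pair outside $H$ is inverted, there is a separator of length zero.

Otherwise, let $q$ be the first negative and $p$ the last positive outside $H$. Then $d(q)<\nu+\theta$ and $d(p)>\nu-\theta$. Hence every item $x$ from $q$ to $p$ satisfies $|d(x)-\nu|<3\theta$.

By (1), any $k$ negatives outside $H$ have average score at most $\nu-k/2+\theta$. Any $k$ positives outside $H$ have average score at least $\nu+k/2-\theta$. So the interval from $q$ to $p$ contains fewer than $8\theta$ non-suspects of each class. If $|H|\le\theta$, its length is less than $17\theta<r$. ∎

### Proof of Lemma 2

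Apply the tracking of Appendix B inside $W$, with ratio two and $c=1/20$. Let $H$ be the final set $B$. Each level has parameter $m/128\ge r/8$. Thus every suspect has error at least $r/160$, and either type of stop implies $|H|>r/160$.

Without a stop, (3) gives a separator of length at most $5\max(16r,4)/128$. This quantity is at most $r$ or less than one. Since lengths are integers, (B) follows.

There are $O(\log K)$ levels, each with block length at least $r$. By (2), the suspects of each level contribute $O(L)$ to the stated sum. Subadditivity finishes the proof. ∎

### Proof of Lemma 3

The game is symmetric, so an $s$-lottery satisfies $\sum\mu'_xg(x)\le\frac12=\sum\mu_xg(x)$ for every strategy $\mu'$. This has three consequences.

**(i)** If $\mu_x<1/s$ and $\mu_z>0$, then $g(x)\le g(z)$. Otherwise, moving mass from $z$ to $x$ would improve the response.

**(ii)** Every item with payoff above $1/2$ has mass $1/s$, so there are at most $s$ of them. This follows from (i), since some item in the support has payoff at most $1/2$.

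**(iii)** The $s/2$ items of highest payoff all have payoff at least $1/4$, and they include every item with payoff above $3/4$. Indeed, by (1), the $\mu$-average payoff on a set $A$ of positive mass lies between $\mu(A)/2$ and $1-\mu(A)/2$. Each of $\{g<1/4\}$ and $\{g>3/4\}$ thus has mass below $1/2$. Now use the cap $1/s$ and (ii).

Fix a labeling and put $\eta=1/1000$. Call a negative *heavy* if its error inside $W$ is at least $\eta s=r/32000$, and *light* otherwise. All heavy negatives are suspects. If there are more than $\eta s$ of them, name no other suspects, and the lemma holds. Assume there are at most $\eta s$.

In any round, write $\pi=\mu(P)$. Every light negative has payoff at most $1-\pi+\eta$. Splitting the negatives into light and heavy ones also gives
$$e:=\sum_{p,q}\mu_p\mu_qT(q,p)\le2\eta.$$
Call the round *early* if $\pi\ge7/8$ and *late* if $\pi\le1/8$. By (iii), an early round outputs no light negative.

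*A round that is not early starts with fewer than $2s$ positives.* Otherwise, choose $s$ positives with mass below $1/s$. Their average payoff is at least $(1-\pi-\eta)(1-\eta)\ge1-\pi-2\eta$. By (1), the $\mu$-average payoff of the negatives is
$$\frac{1-\pi}2+\frac e{1-\pi}\le\frac{1-\pi}2+16\eta.$$
Property (i) gives $(1-\pi)/2\le18\eta$, contradicting $1-\pi>1/8$.

*A round that is not late outputs at least $s/24$ positives.* Let $A$ contain the positives with payoff at most $1-\pi+\eta$. By (1),
$$\mu(A)^2/2+\mu(A)(1-\pi)-e\le\mu(A)(1-\pi+\eta).$$
Hence $\mu(A)\le\sqrt{6\eta}<1/12$. Since $\pi>1/8$, at least $s/24$ positives have higher payoff than every light negative. If a light negative is output, so are all of these. If none is, at least $s/2-\eta s$ positives are output.

From the first round that is not early, there can therefore be at most 47 rounds that are not late. At the end of the first late round, declare all remaining positives suspects.

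The separator starts with the first round that is not early, or with the final remainder if all rounds are early. It ends with the first late round, or with the block if there is none. Its length is at most $47s/2+s<r$.

Finally, a positive suspect has payoff at most $3/4$ in that late round, by (iii). Hence $\sum_q\mu_qT(q,p)\ge1/8$, and its error inside $W$ is at least $s/8$. This proves (A). The column weights $v_q=\min(s,b)\mu_q$ give $L\ge\varphi(|H\cap P|,s)/8$. ∎

## Appendix D: Proof of Theorem 1

There are $O(\log n)$ levels, so Lemma 5(a,b) gives the bound for symmetric losses.

For a window, Lemma 5(c) bounds the sum of $F_j^+$ over $M_j\le2b$ by $O(L)$. Any other nonzero term has $2b<M_j\le2560n_-$. There are $O(\log(2/\beta))$ such terms, each $O(L)$. Symmetrically, $\sum_jF_j^-\lesssim\log(2/\alpha)L$. Apply Lemma 5(b).

Exact scores require $O(\sum_jnM_j)=O(n^2)$ evaluations. The required accuracy is only $M_j/2560$, in a block of at most $M_j$ items. By Hoeffding's inequality and a union bound, $O(\log(n/\delta))$ fresh uniform opponents per item and pass make all estimates accurate with probability at least $1-\delta$. This event does not involve the labeling. ∎

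## Appendix E: Proof of the Upper Bound in Theorem 2

Put $\Lambda_\alpha=\log(2/\alpha)$ and $\Lambda_\beta=\log(4/\beta)$. Let $K$ be the least power of two with $K\ge\max(2,\Lambda_\beta^{1/3})$.

Run Algorithm 1 with $c=1/32000$. Consider a block of level $j$ that has $o$ items above it. Use the cascade sorter if
$$r_j<64\qquad\text{or}\qquad4M_j<o<4M_j/\alpha.$$
Use the lottery sorter otherwise. This is deterministic and takes polynomial time.

A $B$-separator satisfies $l-|B|\le n_+\le l'+|B|$. Before each tracked pass, its length and $|B|$ are both at most $M_j/2$. Hence every examined block satisfies
$$|o-n_+|\le2M_j.\tag{5}$$

A range of block lengths whose endpoints have ratio $O(K)$ contains $O(1)$ levels. By Lemma 5(a), it contributes $O(K)L$. Call such a range *short*.

**The terms $F_j^+$.** The levels with $M_j\le2b$ contribute $O(K)L$ by Lemma 5(c). Those with $M_j>2b$ and $r_j<\max(64,32b)$ form a short range.

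Every other nonzero term has $32b\le r_j\le n_-/c$, which allows $O(1+\Lambda_\beta/\log K)$ levels. At most four blocks are examined at each. An examined lottery block contributes $O(L)$ by Lemma 3, since $s\ge b$. An examined cascade block contributes $O(\log K)L$ by Lemma 2.

By (5), cascade blocks are examined at these levels only when $a/6<M_j<n_+/2$. This allows $O(1+\Lambda_\alpha/\log K)$ levels. Thus
$$\sum_jF_j^+\lesssim(K+\Lambda_\alpha+\Lambda_\beta/\log K)L.$$

**The terms $F_j^-$.** The levels with $M_j\le2a$ contribute $O(K)L$ by Lemma 5(c). Those with $M_j>2a$ and $r_j<a$ form a short range. So do those with $M_j\ge n_+/6$ and $F_j^-\ne0$.

The remaining levels have $2a<M_j<n_+/6$ and $r_j\ge a$. By (5), all their examined blocks use the cascade sorter. There are $O(1+\Lambda_\alpha/\log K)$ such levels, each contributing $O(\log K)L$. Thus
$$\sum_jF_j^-\lesssim(K+\Lambda_\alpha)L.$$

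Lemma 5(b) now gives the price
$$O(K^2+\Lambda_\alpha+\Lambda_\beta/\log K)=O(\Lambda_\alpha+\Lambda_\beta/\log\Lambda_\beta).\qquad∎$$

## Appendix F: Proof of the Lower Bound in Theorem 2

A list of two items with $T\equiv1/2$ shows that $\rho^*\ge1$. It therefore suffices to prove each term of the bound when that term is large.

Both constructions have a *core* and two *pads*. The top pad is positive and beats all other items. The bottom pad is negative and loses to all other items. Each pad is at least as large as the core, so the pad sizes give $n_+$ and $n_-$ within a factor of two.

### F.1 The Term $\log(1/\alpha)$

Let $k=\lfloor\log(1/\alpha)\rfloor-1\ge1$. Let $S_0$ be a single item. Build $S_i$ from an item $x$ and two copies $A,A'$ of $S_{i-1}$, with
$$x\to A\to A'\to x.$$
The core is $S_k$, of size less than $1/\alpha$. The top and bottom pads have sizes $\lceil k/\alpha\rceil$ and $\lceil k/\beta\rceil$. Hence $k\le a,b\le4k$.

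A word $\omega\in\{0,1\}^k$ labels the core recursively:

- On letter $0$, make $x$ positive and all of $A'$ negative, and continue in $A$.
- On letter $1$, make $x$ negative and all of $A$ positive, and continue in $A'$.

The last single item is negative. Call the $k$ items that play the role of $x$ the *path items*.

A letter $0$ creates only the errors $A'\to x$, and a letter $1$ only the errors $x\to A$. Errors of the first kind occur at most once per column. Errors of the second kind occur at most once per row. Thus $L\le a+b\le8k$ for every $\omega$.

Fix any ranking $\sigma$, and let $Y_\omega$ be its first $n_+(\omega)$ items. Call an item *misplaced* if it lies in $P_\omega\triangle Y_\omega$.

Changing one letter from $0$ to $1$ increases $n_+$ by $|A|-1\ge0$, so $Y_\omega$ can only grow. The corresponding path item changes from positive to negative. It is therefore misplaced under at least one of the two words. For uniform $\omega$, the number $D\le k$ of misplaced path items satisfies $\mathbb ED\ge k/2$.

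The sets $P_\omega\setminus Y_\omega$ and $Y_\omega\setminus P_\omega$ have equal size, at least $D/2$. All pairs between them are inverted. Hence
$$\mathbb E_\omega L_{a,b}(E_\sigma)\ge\mathbb ED^2/4\ge k^2/16.$$
Averaging over the randomness of the reduction gives $\rho^*\ge k/128$.

### F.2 The Term $\log(1/\beta)/\log\log(1/\beta)$

Let $k\ge2$ be the largest integer with $18k^k\le1/\beta$. The core consists of groups $R_1,\dots,R_k$ with $|R_j|=8k^j$, and single items $x_1,\dots,x_k$. Set
$$R_i\to R_j\ \text{ and }\ x_j\to x_i\quad(i<j),\qquad R_j\to x_j,\qquad x_j\to R_i\quad(i\ne j).$$
Comparisons within a group are arbitrary. The core has size $m\le18k^k$. The top and bottom pads have sizes $\lceil m/\alpha\rceil$ and $\lceil1/\beta\rceil$. Hence $a\ge m$ and $1\le b\le4$.

We use $k+1$ labelings of the core.

- In labeling $0$, the $x_j$ are positive and the groups are negative. Each column has at most one error, so $L\le b$.
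- In labeling $j\ge1$, the negatives are $x_j$ and the groups $R_i$ with $i>j$. The column of $x_j$ has $\sum_{i<j}(8k^i+1)\le18k^{j-1}$ errors, and every other column has at most one. So $L\le22k^{j-1}$.

Call $x_j$ *high* if it precedes at least half of $R_j$ in $\sigma$. In that event, the loss of $\sigma$ under labeling $j$ is at least $4k^j$. If some $x_j$ is high with probability at least $1/2$, the price is at least $k/11$.

Otherwise, at least $k/2$ of the $x_j$ are not high in expectation. Under labeling $0$, each of them follows the first four negatives of $\sigma$. The expected loss is then at least $bk/2$, so the price is at least $k/2$.

Since $k=\Theta(\log(1/\beta)/\log\log(1/\beta))$, the proof is complete. ∎

## Appendix G: Proof of Theorem 3

Let $s_0$ be the least power of two with $s_0\ge4n$. Add a positive top pad and a negative bottom pad, each of size $s_0$, and keep $a,b$ fixed. This does not change $L$. Deleting the pads at the end cannot increase the loss of the ranking.

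**Step 1: Approximating the positive set.** Start with a set $Y$ consisting of the top pad and any $t$ original items. For $s=s_0,s_0/2,\dots,1$, do the following:

1. Compute an $s$-lottery on $X\setminus Y$, and an $s$-lottery on $Y$ for the reversed classifier.
2. Let $W$ contain the items with payoff above $1/2$ in their own lottery. By property (ii) of Appendix C, $|W|\le2s$.
3. Sort $W$ by exact Borda scores. Replace $Y\cap W$ by the first $|Y\cap W|$ items.

We show that the final value $D=|Y\triangle P|$ satisfies
$$\varphi(D,D)\lesssim L+\varphi(\Delta,\Delta).\tag{6}$$

Suppose a round starts with $|Y\triangle P|\le s/4$, as the first does. Let $h=|(Y\triangle P)\setminus W|$. Let $u$ be the number of negatives among the first $|P\cap W|$ items in the Borda order.

The sizes $|Y\cap W|$ and $|P\cap W|$ differ by at most $\Delta+h$. So the round ends with $|Y\triangle P|\le2h+\Delta+2u$. If $h,\Delta,u\le s/64$, the hypothesis holds for the next round. If this happens in every round, then $D=0$.

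Otherwise, consider the first round in which one of the three quantities exceeds $s/64$. This round and the later ones change at most $4s$ items, so $D\le5s$. It remains to bound $\varphi(s,s)$.

- If $\Delta>s/64$, then $\varphi(s,s)\lesssim\varphi(\Delta,\Delta)$.
- Suppose $h>s/64$. By symmetry, assume at least $h/2$ positives lie outside $Y\cup W$. Each has payoff at most $1/2$ in a lottery with $\mu(P)\le1/4$. Thus $\sum_q\mu_qT(q,p)\ge1/4$. The column weights $\min(s,b)\mu_q$ give $\varphi(s,s)\lesssim L$.
- Suppose $u>s/64$. Then $u$ negatives precede $u$ positives in the Borda order. Let $e$ be the total error inside $W$, and put $\nu=|N\cap W|$. Comparing their score sums by (1) gives $u\nu+u^2/2-e\le u\nu-u^2/2+e$. So $e\ge u^2/2$. Since $|W|\le2s$, uniform weights on each class in $W$ give $\varphi(s,s)\lesssim L$.

This proves (6).

**Step 2: Ordering the two sides.** Place $Y$ above $X\setminus Y$. Order $X\setminus Y$ from the top, in rounds $s=1,2,4,\dots$. If fewer than $s$ items remain, output them all. Otherwise compute an $s$-lottery $\mu^{(s)}$ on the remaining items and put $w^{(s)}=s\mu^{(s)}$. Output every item whose payoff exceeds $1/2$ or whose cumulative weight $\sum_{s'\le s}w^{(s')}_x$ has reached one.

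Order $Y$ symmetrically from the bottom, using the reversed classifier.

Every item receives cumulative weight at most two. Fewer than $4s$ items are output through round $s$: fewer than $2s$ because of their weights, and fewer than $2s$ for the other reasons.

If $D=0$, there are no inversions. Assume $D\ge1$. Inversions across the two sides cost at most $\varphi(D,D)$. By symmetry, it suffices to bound those inside $X\setminus Y$.

Let $s_p$ be the round in which a positive $p\notin Y$ is output. It has fewer than $4s_p$ inversions on this side. Let $s_*$ be the least power of two with $s_*\ge4D$. The positives with $s_p\le s_*$ cost at most $\varphi(D,32D)\le32\varphi(D,D)$.

Every other positive $p\notin Y$ has payoff at most $1/2$ in each round $s$ with $s_*\le s<s_p$. At most $D$ positives carry weight in that round, so
$$\sum_qw^{(s)}_qT(q,p)\ge s/2-D\ge s/4.\tag{7}$$

Define column weights by
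$$v_q=\frac b{s_*}w_q^{(s_*)}\quad\text{if }b<s_*,\qquad\qquad v_q=\frac12\sum_{s_*\le s\le b}w_q^{(s)}\quad\text{if }b\ge s_*,$$
where rounds without a lottery contribute zero. In both cases $v_q\le1$ and $\sum_qv_q\le b$.

Apply (7) with $s=s_*$ in the first case. In the second, apply it with the largest power of two not exceeding $\min(s_p/2,b)$. Either way,
$$\sum_qv_qT(q,p)\ge\frac{\min(4s_p,b)}{64}.$$

Under any feasible column weights, the inversions of $p$ on this side have weight at most $\min(4s_p,b)$. Multiplying by feasible row weights and summing shows that these rows cost at most $64L$. Together with (6), this proves the theorem. ∎
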